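# A Short Convergence Proof for Block-wise Asynchronous ADMM in General Form Consensus Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized learning problems can be solved on several parameter servers by the alternating direction method of multipliers (ADMM). Zhu, Niu and Li proposed a block-wise asynchronous version for non-convex problems and stated that, under bounded delays, it converges to stationary points and reaches accuracy $\epsilon$ in $O(1/\epsilon)$ epochs. Their analysis follows the augmented Lagrangian through seven lemmas and two corollaries. In this paper, we derive all three parts of their theorem from one inequality for a single worker–server link and a telescoping sum. We keep their assumptions, parameter conditions and random block selection. The printed theorem needs correction in two degenerate cases, where we show by example that it is false.

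## 1 Introduction

Training a model on data held by many machines commonly leads to a problem of the form

$$
\min_{\mathbf x}\ \sum_{i=1}^N f_i(x_1,\dots,x_M)+\sum_{j=1}^M h_j(x_j)\quad\text{s.t. } x_j\in\mathcal X_j,\ j=1,\dots,M. \tag{1}
$$

Here $f_i$ is the smooth, possibly non-convex loss of worker $i$, $h_j$ is a convex regularizer, and $\mathcal X_j$ is closed and convex. Consensus ADMM [Boyd et al., 2011] gives each worker a copy of the variables and uses multipliers to make the copies agree.

Several asynchronous versions have been studied. Zhang and Kwok [2014] treat convex losses under bounded delay. Chang et al. [2016] allow non-convex losses and solve the local subproblems exactly. Hong [2014] linearizes the subproblems and allows stale gradients. He updates every local variable in every iteration, and remarks that updating only those with fresh gradients makes the analysis much more complicated.

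Zhu, Niu and Li [2018] propose AsyBADMM, in which each worker updates one random block from a stale copy of the model. Their Theorem 1 is our subject, and we know of no proof of it other than theirs. Following Hong, they estimate the change in the augmented Lagrangian separately for the three updates, bound multiplier increments by primal increments, and use compactness to bound the Lagrangian from below.

The main difficulty is that a link can stay idle for arbitrarily long, so the gradient stored in its multiplier has no bounded age. Lemma 1 of Zhu et al. treats that multiplier as if it came from the preceding epoch. Analyses of incremental aggregated gradient methods under bounded delay, such as Peng et al. [2018], do not cover this situation either.

In this work, we attach to each link a quadratic upper bound on its loss, anchored at the point that the link last read. The sum of these bounds and the regularizer is bounded below by construction, and the server step decreases it. An idle link leaves its bound unchanged, so idle times never enter the estimates. A worker's primal and dual updates are handled together, by comparing the old and new bounds at a reflected point and applying the parallelogram law.

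Several ingredients come from earlier work. Using a sum of randomly refreshed upper bounds as a potential is the idea behind MISO [Mairal, 2015]; see also Latafat et al. [2019]. That multipliers store gradients is used by Hong et al. [2016] and by Hajinezhad et al. [2016], whose potential for the related method NESTT also involves the points last read. A worker's message contains the reflected gradient of Malitsky and Tam [2020], studied for non-convex problems by Wang and Wang [2022]. Absorbing delay terms by summation is standard [Feyzmahdavian and Johansson, 2023]. Our contribution is the particular upper bound and its update inequality, Lemma 1. The proofs use no result from these papers.

## 2 Preliminaries

### 2.1 General Form Consensus Optimization

Server $j$ stores the block $z_j$. Let $\mathcal E$ be the set of *links* $(i,j)$ such that $f_i$ depends on block $j$. Write $\mathcal N(i)$ for the servers linked to worker $i$ and $\mathcal N(j)$ for the workers linked to server $j$; these sets are non-empty. A link is *isolated* if $|\mathcal N(i)|=|\mathcal N(j)|=1$, so that its two ends communicate with nobody else.

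We absorb the indicator of $\mathcal X_j$ into $h_j$, which is taken to be proper, closed and convex, and put $h=\sum_j h_j$. Each link carries a local copy $x_{i,j}$ and a multiplier $y_{i,j}$ for the constraint $x_{i,j}=z_j$. The augmented Lagrangian is

$$
\mathcal L(\mathbf X,\mathbf Y,\mathbf z)=\sum_i f_i(\mathbf x_i)+h(\mathbf z)+\sum_{(i,j)\in\mathcal E}\Big(\langle y_{i,j},x_{i,j}-z_j\rangle+\frac{\rho_i}{2}\|x_{i,j}-z_j\|^2\Big).
$$

### 2.2 Standard Facts

We use three textbook facts. First, if $\nabla f$ is $L$-Lipschitz, then

$$
|f(v)-f(u)-\langle\nabla f(u),v-u\rangle|\le\tfrac L2\|v-u\|^2. \tag{2}
$$

Second, a $\sigma$-strongly convex function $\phi$ with minimizer $v^*$ satisfies $\phi(v)\ge\phi(v^*)+\frac\sigma2\|v-v^*\|^2$. Third, the map $\operatorname{prox}_h(v)=\arg\min_u\{h(u)+\frac12\|u-v\|^2\}$ is nonexpansive, and $z=\operatorname{prox}_h(z+s)$ if and only if $s\in\partial h(z)$.

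## 3 The Block-wise Asynchronous ADMM Algorithm

The algorithm has parameters $\rho_i>0$ and $\gamma\ge0$.

**Algorithm 1 (AsyBADMM, Zhu et al. [2018]).** Set $x_{i,j}^0=z_j^0$ and $y_{i,j}^0=0$. In epoch $t=0,1,\dots$:

- **Each worker $i$** draws $j\in\mathcal N(i)$ uniformly, independently of the past. From its possibly stale copy $\tilde{\mathbf z}$ of the model it computes
$$
x_{i,j}^{t+1}=\tilde z_j-\frac{\nabla_jf_i(\tilde{\mathbf z})+y_{i,j}^t}{\rho_i},\qquad y_{i,j}^{t+1}=y_{i,j}^t+\rho_i(x_{i,j}^{t+1}-\tilde z_j), \tag{3}
$$
and sends $w_{i,j}^{t+1}=\rho_ix_{i,j}^{t+1}+y_{i,j}^{t+1}$ to server $j$. This link is *active*. The worker's other links are *idle* and keep their values.

- **Each server $j$** uses the latest message of each of its links to commit
$$
z_j^{t+1}=\arg\min_z\ h_j(z)+\frac\gamma2\|z-z_j^t\|^2+\sum_{i\in\mathcal N(j)}\Big(\langle y_{i,j}^{t+1},x_{i,j}^{t+1}-z\rangle+\frac{\rho_i}2\|x_{i,j}^{t+1}-z\|^2\Big). \tag{4}
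$$
A server with no active link may instead keep $z_j^{t+1}=z_j^t$.

As in Zhu et al., a server commits once the messages of the epoch have arrived, and workers do not wait for this. The working copies that a server forms meanwhile from outdated messages matter only through what the workers read, which Assumption 3 governs. We state the server step as a minimization, the form used in their proof. Servers that commit without waiting are discussed at the end of Appendix C.

## 4 Convergence Analysis

We work under the assumptions of Zhu et al.

**Assumption 1 (Block Lipschitz Continuity).** Each link has a constant $L_{i,j}>0$ with $\|\nabla_jf_i(\mathbf x)-\nabla_jf_i(\mathbf z)\|\le L_{i,j}\|x_j-z_j\|$ for all $\mathbf x,\mathbf z$.

**Assumption 2 (Bounded from Below).** The optimal value $\underline f$ of (1) is finite.

**Assumption 3 (Bounded Delay).** A link $(i,j)$ that is active in epoch $t$ uses $\tilde z_j=z_j^{t-\tau}$ for some $0\le\tau\le\min(t,T_{i,j})$.

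The delays may depend on all draws made so far. Assumption 1 is strong, since it makes $\nabla_jf_i$ a function of block $j$ alone. Zhu et al. state it in this form and use it so in their Lemma 1. We claim nothing under a weaker version.

Stationarity is measured, as in their paper, by

$$
P(\mathbf X,\mathbf Y,\mathbf z)=\|\mathbf z-\hat{\mathbf z}\|^2+\sum_{(i,j)\in\mathcal E}\big(\|\nabla_{x_{i,j}}\mathcal L\|^2+\|x_{i,j}-z_j\|^2\big),
$$

where $\hat z_j=\operatorname{prox}_{h_j}\big(z_j-\nabla_{z_j}(\mathcal L-h)\big)$. Let $P^t$ and $\mathcal L^t$ denote the values at epoch $t$, and put

$$
T(\epsilon)=\min\{t\ge0:P^t\le\epsilon\},\qquad G=\mathcal L^0-\underline f+\sum_{(i,j)\in\mathcal E}\|\nabla_jf_i(\mathbf z^0)\|^2.
$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $\mathcal L^0<\infty$, and suppose that for every link $(i,j)$,*

$$
\gamma+\rho_i-\sum_{k\in\mathcal N(j)}\left[\Big(\frac12+\frac1{\rho_k}\Big)L_{k,j}^2(T_{k,j}+1)^2+\frac{(4L_{k,j}+\rho_k+1)T_{k,j}^2}{2}\right]>0, \tag{5}
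$$

$$
\rho_i>4L_{i,j}. \tag{6}
$$

*If some isolated link has $T_{i,j}=1$, suppose also that $\gamma>3L_{i,j}$ on each such link. Then*

$$
\mathbb E\sum_{t\ge0}P^t\le C_0G\qquad\text{and}\qquad\mathbb E\,T(\epsilon)\le\frac{C_0G}{\epsilon}\quad(\epsilon>0), \tag{7}
$$

*where $C_0$ depends only on $\mathcal E$, $\gamma$ and the $\rho_i,L_{i,j},T_{i,j}$. Moreover, the following hold almost surely.*

1. *The increments $z_j^{t+1}-z_j^t$, $x_{i,j}^{t+1}-x_{i,j}^t$ and $y_{i,j}^{t+1}-y_{i,j}^t$ tend to zero.*

2. *Every limit point of the iterates satisfies, for all $(i,j)\in\mathcal E$, the KKT conditions*
$$
\nabla_jf_i(\mathbf x_i^*)+y_{i,j}^*=0,\qquad\sum_{k\in\mathcal N(j)}y_{k,j}^*\in\partial h_j(z_j^*),\qquad x_{i,j}^*=z_j^*\in\mathcal X_j. \tag{8}
$$
*If the $\mathcal X_j$ are compact, the iterates are bounded and converge to the set of KKT points.*

3. *If $\mathcal L^0>\underline f$, then $T(\epsilon)\le C(\mathcal L^0-\underline f)/\epsilon$ for all $\epsilon>0$, where $C>0$ does not depend on $\epsilon$ and has finite mean.*

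Conditions (5) and (6) are exactly the conditions $\alpha_j>0$ and $\beta_i>0$ of Zhu et al., and parts 1–3 are their three conclusions. We have added two provisos: the one on isolated links with delay bound one, and $\mathcal L^0>\underline f$ in part 3. Section 5 shows that neither can be dropped.

We have also made the probabilistic qualifiers explicit, since no bound on $T(\epsilon)$ can in general hold for all draws. Indeed, $P^t\ge\|\nabla_jf_i(\mathbf z^0)\|^2/(1+\rho_i^2)$ until link $(i,j)$ is first drawn.

## 5 An Example

Take one worker and one server, with $\mathcal X=[-1,1]$ and $h(z)=-70z$ on $\mathcal X$. Let $f(z)=70z-z^2$ on $\mathcal X$, extended to a $C^1$ function with $f''=2$ outside. Then $f$ is bounded below and $L_{1,1}=2$. Choose $\rho=32$, $\gamma=1$ and $T_{1,1}=1$. The left side of (5) equals $4$, and (6) holds.

Start at $z^0=1$, and let the worker read $z^{\max(t-1,0)}$ in epoch $t$. By (3),

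$$
y^{t+1}=-f'(\tilde z),\qquad w^{t+1}=32\tilde z-2f'(\tilde z)-y^t.
$$

By (4), $z^{t+1}$ is the projection of $(70+z^t+w^{t+1})/33$ onto $[-1,1]$. With $\sigma=(-1)^{t-1}$, induction gives:

| epoch | $\tilde z$ | $y^t$ | $w^{t+1}$ | before projection | $z^{t+1}$ |
|---|---|---|---|---|---|
| $0$ | $1$ | $0$ | $-104$ | $-1$ | $-1$ |
| $1$ | $1$ | $-68$ | $-36$ | $1$ | $1$ |
| $t\ge2$ | $\sigma$ | $-70-2\sigma$ | $38\sigma-70$ | $37\sigma/33$ | $\sigma$ |

Thus $z^t=(-1)^t$, and part 1 fails without the first proviso.

The same problem has $\mathcal L^0=\underline f=-1$ and $P^0\ge68^2$. Hence $T(1)\ge1$ even when $T_{1,1}=0$, whereas part 3 without the second proviso would give $T(1)=0$.

## 6 Concluding Remarks

AsyBADMM can be analyzed as an incremental majorization method: workers refresh upper bounds on their losses, and servers decrease the sum of these bounds. Only the staleness of a read has a cost, and the idle time of a link has none. This view proves the theorem of Zhu, Niu and Li with its original parameter conditions, apart from the cases in Section 5, and uses compactness only to keep the iterates bounded.

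## A Key Lemmas

By Assumption 1, $f_i(\mathbf x)$ equals a constant plus $\sum_{j\in\mathcal N(i)}f_{i,j}(x_j)$, where $\nabla f_{i,j}$ is $L_{i,j}$-Lipschitz. The updates of block $j$ therefore involve no other block, and $P$ and $G$ are sums of their block-wise counterparts.

We fix a server $j$ and drop its index. Thus $f_i$ now means $f_{i,j}$, sums over $i$ run over $\mathcal N(j)$, and

$$
F=h+\sum_if_i,\qquad G=F(z^0)-\inf F+\sum_i\|\nabla f_i(z^0)\|^2.
$$

The *state* of a link is $(u,x,y)$, where $u$ is the point it last read, initially $z^0$. When the link reads $u^+$, update (3) becomes

$$
y^+=-\nabla f(u^+),\qquad x^+=u^++(y^+-y)/\rho. \tag{9}
$$

**Lemma 1.** *Let $\nabla f$ be $L$-Lipschitz, let $L<\lambda<\rho/4$, and put $\kappa=1/(2\lambda(\lambda-L))$. For any state $(u,x,y)$ define*

$$
\begin{aligned}
R(z)&=\|z-x\|^2+\|x-u\|^2+\kappa\|y+\nabla f(u)\|^2,\\
Q(z)&=f(u)-\langle y,z-u\rangle+\tfrac\rho2R(z).
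\end{aligned}
$$

*Then $Q\ge f$. For any $u^+$ and $z$, the function $Q^+$ of the new state given by (9) satisfies*

$$
Q^+(z)\le Q(z)-\frac{\rho-4\lambda}2R(z)+\Big(\frac\rho2+3\lambda\Big)\|z-u^+\|^2. \tag{10}
$$

The last term of $R$ vanishes after the link's first update. It serves only to accommodate the start $y^0=0$.

*Proof.* Put $a=z-u$, $b=z-u^+$, $e=y^+-y$ and $r=\kappa\|y+\nabla f(u)\|^2$. Let $\ell(v)=f(u)-\langle y,v-u\rangle$, and define $\ell^+$ likewise from the new state. By (2) and Young's inequality,

$$
f(v)-\ell(v)\le\langle y+\nabla f(u),v-u\rangle+\tfrac L2\|v-u\|^2\le\tfrac\lambda2\|v-u\|^2+\lambda r. \tag{11}
$$

Since $\frac12\|a\|^2+r\le R(z)$, this gives $f(z)\le\ell(z)+\lambda R(z)\le Q(z)$.

By (9), $R^+(z)=\|b-e/\rho\|^2+\|e/\rho\|^2$. The affine function $\ell^+-\ell$ has gradient $-e$, so the cross term $-\langle e,b\rangle$ in $\frac\rho2R^+(z)$ shifts its argument from $z$ to the reflected point $z+b$:

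$$
Q^+(z)-\ell(z)=(\ell^+-\ell)(z+b)+\tfrac1\rho\|e\|^2+\tfrac\rho2\|b\|^2.
$$

At $z+b$, bound $\ell^+-f$ by (2) and $f-\ell$ by (11):

$$
(\ell^+-\ell)(z+b)\le2\lambda\|b\|^2+\tfrac\lambda2\|a+b\|^2+\lambda r.
$$

Next, $-e=(\nabla f(u^+)-\nabla f(u))+(y+\nabla f(u))$ and $u^+-u=a-b$. Since $2/\rho\le1/(2\lambda)\le\lambda\kappa$,

$$
\tfrac1\rho\|e\|^2\le\tfrac2\rho\big(L^2\|a-b\|^2+\|y+\nabla f(u)\|^2\big)\le\tfrac\lambda2\|a-b\|^2+\lambda r.
$$

Adding these bounds and using the parallelogram law gives

$$
Q^+(z)-\ell(z)\le\big(\tfrac\rho2+3\lambda\big)\|b\|^2+\lambda\|a\|^2+2\lambda r\le\big(\tfrac\rho2+3\lambda\big)\|b\|^2+2\lambda R(z).
$$

This is (10), because $\ell=Q-\frac\rho2R$. ∎

Choose $\lambda_i\in(L_i,\rho_i/4)$. Let $Q_i^t$ be the function $Q$ of the state $(u_i^t,x_i^t,y_i^t)$, and let $R_i^t$ be the value of its $R$ at $z^t$. Put $\Delta^t=z^{t+1}-z^t$, with $\Delta^t=0$ for $t<0$.

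Call a random sequence $(v^t)_{t\ge0}$ *small* if $\mathbb E\sum_t\|v^t\|^2\le cG$. Here and below, $c$ depends only on the parameters listed for $C_0$. Linear combinations and forward shifts of small sequences are small, as is any sequence dominated in norm by a small one.

**Lemma 2.** *Under the hypotheses of Theorem 1, and with each $\lambda_i$ close enough to $L_i$, the sequences $\Delta^t$ and $\sqrt{R_i^t}$ are small.*

We record two facts for the remaining proofs. Let $n_i=|\mathcal N(i)|$, and let $\chi_i^t$ be the indicator that link $i$ is active in epoch $t$. For every $V\ge0$ determined before the draws of that epoch,

$$
\mathbb E[\chi_i^tV]=\mathbb E[V]/n_i. \tag{12}
$$

Also, whenever the server performs (4), its optimality condition is

$$
s^{t+1}-\gamma\Delta^t\in\partial h(z^{t+1}),\qquad\text{where } s^t=\sum_i\big(y_i^t+\rho_i(x_i^t-z^t)\big). \tag{13}
$$

## B Proof of Lemma 2

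Let $\Phi^t=h+\sum_iQ_i^t$, so that $\Phi^t\ge F$ by Lemma 1. Put

$$
\mu=\gamma+\tfrac12\sum_i\rho_i,\qquad K_i=\tfrac12\rho_i+3\lambda_i,\qquad\delta_i=\tfrac12(\rho_i-4\lambda_i)>0.
$$

Up to a constant, the objective in (4) is $\Phi^{t+1}(z)+\frac\gamma2\|z-z^t\|^2$, which is $(\gamma+\sum_i\rho_i)$-strongly convex. Hence

$$
\Phi^{t+1}(z^{t+1})\le\Phi^{t+1}(z^t)-\mu\|\Delta^t\|^2.
$$

This also holds if the server keeps $z^t$. By Assumption 3 and Cauchy–Schwarz, an active link has $\|z^t-u_i^{t+1}\|^2\le T_i\sum_{k=1}^{T_i}\|\Delta^{t-k}\|^2$. Applying (10) at $z^t$ to the active links gives

$$
\Phi^{t+1}(z^{t+1})-\Phi^t(z^t)\le-\mu\|\Delta^t\|^2+\sum_i\chi_i^t\Big(K_iT_i\sum_{k=1}^{T_i}\|\Delta^{t-k}\|^2-\delta_iR_i^t\Big). \tag{14}
$$

Each iterate takes finitely many values, so these terms are integrable. Take expectations using (12), and sum over $t<m$:

$$
\Big(\mu-\sum_i\frac{K_iT_i^2}{n_i}\Big)\sum_{t<m}\mathbb E\|\Delta^t\|^2+\sum_i\frac{\delta_i}{n_i}\sum_{t<m}\mathbb ER_i^t\le\Phi^0(z^0)-\inf F\le cG. \tag{15}
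$$

The last step uses $\Phi^0(z^0)=F(z^0)+\frac12\sum_i\rho_i\kappa_i\|\nabla f_i(z^0)\|^2$.

The lemma follows if the first coefficient in (15) is positive. By continuity, it suffices to check this with $L_i$ in place of $\lambda_i$. Since $L_i^2+1\ge2L_i$, condition (5) implies

$$
\gamma+\min_i\rho_i>\sum_i\big(\tfrac12\rho_i+3L_i\big)T_i^2. \tag{16}
$$

If the server has at least two workers, then $\mu\ge\gamma+\min_i\rho_i$, and the coefficient is positive. If it has one worker and $n_i\ge2$, halve (16) to get the same conclusion. This proves the lemma unless the link is isolated.

**Isolated links.** Drop the index $i$. The coefficient is positive for $T=0$, and for $T=1$ because $\gamma>3L$. Let $T\ge2$. By (15), it is enough to show that $\Delta^t$ is small.

The link is always active, so (9) gives

$$
s^{t+1}=-\nabla f(u^{t+1})+(y^{t+1}-y^t)+\rho(u^{t+1}-z^{t+1}).
$$

Hence (13), the convexity of $h$, and (2) yield

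$$
F(z^{t+1})-F(z^t)\le-\big(\gamma+\rho-\tfrac L2\big)\|\Delta^t\|^2+\|\Delta^t\|\big((\rho+L)\|u^{t+1}-z^t\|+\|y^{t+1}-y^t\|\big).
$$

Here $\|u^{t+1}-z^t\|\le\sum_{k=1}^T\|\Delta^{t-k}\|$. Also $\|y^{t+1}-y^t\|\le L\sum_{k=1}^{T+1}\|\Delta^{t-k}\|$ for $t\ge1$, while $\|y^1-y^0\|=\|\nabla f(z^0)\|$. Sum over $t<m$, using $\sum_{t<m}\|\Delta^t\|\|\Delta^{t-k}\|\le\sum_{t<m}\|\Delta^t\|^2$:

$$
\theta\sum_{t<m}\|\Delta^t\|^2\le F(z^0)-\inf F+\|\nabla f(z^0)\|\|\Delta^0\|,\qquad\theta=\gamma+\rho-\rho T-\big(2T+\tfrac32\big)L.
$$

Since $T\ge2$, (16) gives $\theta>0$. The product on the right is at most $\frac\theta2\|\Delta^0\|^2+\frac1{2\theta}\|\nabla f(z^0)\|^2$, so $\Delta^t$ is small. ∎

## C Proof of Theorem 1

By Lemma 2, the sequences $x_i^t-z^t$, $x_i^t-u_i^t$ and $y_i^t+\nabla f_i(u_i^t)$ are small. Since $\nabla f_i$ is Lipschitz, $y_i^t+\nabla f_i(x_i^t)$ is small, and hence so is

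$$
\nabla_{x_i}\mathcal L=\nabla f_i(x_i^t)+y_i^t+\rho_i(x_i^t-z^t).
$$

The increments of $z^t$ are small. As $x_i^t$ differs from $z^t$, and $y_i^t$ from $-\nabla f_i(x_i^t)$, by small sequences, the increments of $x_i^t$, $y_i^t$ and $s^t$ are small too. A small sequence is almost surely square-summable, which proves part 1.

By definition, $\hat z^t=\operatorname{prox}_h(z^t+s^t)$. Fix any link $i$. When it is active, (13) gives $z^{t+1}=\operatorname{prox}_h(z^{t+1}+s^{t+1}-\gamma\Delta^t)$. By nonexpansiveness,

$$
\chi_i^t\|z^t-\hat z^t\|\le(2+\gamma)\|\Delta^t\|+\|s^{t+1}-s^t\|.
$$

Thus $z^t-\hat z^t$ is small by (12). Every term of $P^t$ is now the squared norm of a small sequence. Summing over the servers shows that $S=\sum_tP^t$ satisfies $\mathbb ES\le C_0G$.

In particular, $P^t\to0$ almost surely. The function $P$ is continuous and vanishes exactly at the points satisfying (8), so every limit point is a KKT point. If the $\mathcal X_j$ are compact, then $z^t$ is bounded. So are $x_i^t$ and $y_i^t$, because $x_i^t-z^t\to0$ and $y_i^t+\nabla f_i(x_i^t)\to0$. A bounded sequence converges to the set of its limit points, which proves part 2.

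Finally, $P^t>\epsilon$ for all $t<T(\epsilon)$, so $\epsilon\,T(\epsilon)\le S$. This completes (7) and proves part 3 with $C=1+S/(\mathcal L^0-\underline f)$. ∎

**Remark (other schedules and late messages).** Inequality (14) holds for every pattern of active links. Suppose that each server has at least two workers. In place of uniform draws, assume only that, given the past, each link is active within the next $W$ epochs with probability at least $p>0$.

Summing (14), with $\chi_i^t\le1$ in the delay term, shows by (16) that $\Delta^t$ and $\chi_i^t\sqrt{R_i^t}$ are small. The remaining use of (12) was to remove the factor $\chi_i^t$, first from $v^t=\sqrt{R_i^t}$ and then from $v^t=z^t-\hat z^t$. In idle epochs these change by at most $\|\Delta^t\|$ and $2\|\Delta^t\|+\|s^{t+1}-s^t\|$, respectively. With conditional probability at least $p$,

$$
\|v^t\|\le\sum_{k=t}^{t+W-1}\big(\chi_i^k\|v^k\|+(1-\chi_i^k)\|v^{k+1}-v^k\|\big).
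$$

The right side is small, so $v^t$ is small. Theorem 1 therefore holds with $C_0$ depending also on $W$ and $p$.

This covers cyclic block selection. It also covers servers that commit while messages are in transit, provided they use each link's messages in order and at most one new message per epoch. One calls a link active when its new message is used, indexes $x_{i,j}$ and $y_{i,j}$ accordingly, and lets $T_{i,j}$ bound the total delay from read to use.
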